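# Random Access with Few Prices: A Sharp Capacity Margin for Additive Models of Slotted Aloha

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a single-cell slotted Aloha network whose $N$ stations carry elastic or inelastic traffic. Pricing and admission control are simplest when the stations are coupled by a few *additive* constraints on their rates, with no auxiliary variables. We determine how much link capacity must be given up to describe the Aloha rate region in this way. We construct two additive constraints that lose at most a factor $D^\star=1.01266\ldots$ for every $N$, where $D^\star$ has a closed form. This constant is optimal as $N\to\infty$: no system of $o(N)$ additive constraints does better, even with arbitrary station-dependent functions. For one constraint and large $N$, the best factor lies between $1.0149$ and $1.018$. For $O(N^j)$ constraints, the best factor valid for all $N$ is $1+(1+o(1))/(512j^2)$ as $j\to\infty$. Hence no polynomial number of additive constraints describes the region exactly.

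**Index Terms**—Slotted Aloha, network utility maximization, dual decomposition, effective bandwidth, admission control, sigmoidal function, lower bounds.

## I. INTRODUCTION

On a wired link, each flow consumes a share of one resource. A single counter then decides admission, and a single price coordinates the flows. A random access channel is different, because the burden that a station places on the others depends on the whole population.

This difference matters in network utility maximization (NUM). Lee, Chiang, and Calderbank [1] used logarithmic rates to make the problem convex for sufficiently concave utilities. Cheung, Mohsenian-Rad, Wong, and Schober [2] extended the dual method to wireless local area networks (WLANs) with inelastic traffic, modeled by *sigmoidal* utilities. Their formulation has one price per station. Below their critical capacities, its loss can grow linearly with the number of stations (see Section V). A later algorithm [3] reaches the optimum by enumerating convex subproblems. By contrast, a problem with $m$ additive coupling constraints has a duality gap of at most $m$ stations' utility [4]. This raises the question of how far the number of prices in [2] can be reduced, and at what cost in capacity.

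Additive descriptions are familiar as *effective bandwidths* for queues [5] and for CDMA [6]. For random access, Subramanian and Leith [7] found the maximal convex subsets of the rate region. The closest work is that of Xie, Walsh, and Weber [8], [9], who bounded the Aloha region by square-root sums, polyhedra, spheres, and ellipsoids, and compared the bounds by volume. Their best inner bound by volume is ellipsoidal. In large networks it can lose a factor above $1.17$ in capacity (see Section V).

In this paper, we show that two additive constraints lose at most the factor

$$D^\star=\min_{t>0}\Big(\frac1t+\frac14\Big)e^{t/(2e)}=1.01266\ldots,\tag{1}$$

where the minimum is attained at $\theta=2(\sqrt{1+2e}-1)=3.07407\ldots$. For large $N$, one constraint cannot reach this constant, and $o(N)$ constraints cannot improve on it. We also find the sharp asymptotic tradeoff for polynomially many constraints. The lower bounds adapt the trading argument for weighted voting games [10]. They concern constraints on the rates alone. They do not cover formulations with auxiliary variables, such as the exact formulation in [2], which retains the transmission probabilities.

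Section II gives the model. Section III constructs the additive constraints, and Section IV shows how far they can be improved. Section V compares them with earlier methods, and Section VI concludes.

## II. SYSTEM MODEL

We use the model of [2]. There are $N$ stations and one access point. In each slot, station $i$ transmits independently with probability $p_i$, and it succeeds with probability $s_i(\mathbf p)=p_i\prod_{k\ne i}(1-p_k)$. Its link capacity is $c_i$, its data rate is $x_i$, and its *demand* is $y_i=x_i/c_i$. The achievable demands form the region

$$\Lambda=\{\mathbf y\in[0,1]^N:\ \mathbf y\preceq \mathbf s(\mathbf p)\text{ for some }\mathbf p\in[0,1]^N\}.$$

Each station has a continuous nondecreasing utility $U_i$. It is typically concave for elastic traffic, and of the sigmoidal form

$$U(x)=\frac{x^\sigma}{K+x^\sigma},\qquad \sigma>1,\ K>0,\tag{2}$$

for inelastic traffic. The NUM problem is

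$$V(\mathbf c)=\max\Big\{\sum_iU_i(x_i):\ (x_i/c_i)_i\in\Lambda,\ \ x_i^{\min}\le x_i\le x_i^{\max}\Big\},\tag{3}$$

with value $-\infty$ if it is infeasible.

For $t>0$ and nonnegative demands, define

$$G_t(y)=\ln(1+ty),\qquad F(\mathbf y)=\inf_{t>0}\frac1t\prod_i(1+ty_i).\tag{4}$$

Zero entries do not affect $F$, so we omit them and use the same symbols in every dimension. The following description of $\Lambda$ is known in equivalent forms; see [11] and [9, Prop. 1].

*Lemma 1:* The function $F$ is nondecreasing, continuous in each coordinate, and homogeneous of degree one. It satisfies $F(\mathbf y)\ge\sum_iy_i$ and $F(y_1,y_2)=(\sqrt{y_1}+\sqrt{y_2})^2$. Moreover, $\mathbf y\in\Lambda$ if and only if $F(\mathbf y)\le1$. If $\mathbf y$ has at least two positive entries, the infimum in (4) is attained at the unique $t$ for which the numbers

$$p_i=\frac{ty_i}{1+ty_i}\tag{5}$$

sum to one, and then $\mathbf s(\mathbf p)=\mathbf y/F(\mathbf y)$.

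*Proof:* Monotonicity, homogeneity, and the two formulas follow directly from (4). In each coordinate, $F$ is a nondecreasing infimum of affine functions on $[0,\infty)$, so it is continuous. With at most one positive entry, $F(\mathbf y)=\max_iy_i$ and the membership test is clear.

Otherwise, the logarithm of the objective in (4) is strictly convex in $\ln t$, with derivative $\sum_ip_i-1$. This derivative changes sign, which gives the minimizer. Substitution gives $\mathbf s(\mathbf p)=\mathbf y/F(\mathbf y)$, so $F(\mathbf y)\le1$ implies $\mathbf y\in\Lambda$. Conversely, if $\mathbf y\preceq\mathbf s(\mathbf p')$, then every $p_k'<1$. The choice $t=\prod_k(1-p_k')^{-1}$ gives $1+ty_i\le(1-p_i')^{-1}$, and so $F(\mathbf y)\le1$. ∎

Thus every $\mathbf y\in\Lambda$ with at least two positive entries satisfies

$$\sum_iG_t(y_i)\le\ln t\quad\text{for some }t>1.\tag{6}$$

Here $t$ depends on all the demands, so (6) is not a fixed additive constraint. We will often use $(\ln t)/t\le1/e$ and Bernoulli's inequality in the form

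$$G_T(y)\le\frac Tt\,G_t(y)\qquad(0<t\le T).\tag{7}$$

All decimals below are values of the displayed closed-form expressions. In particular, $\ln D^\star=0.01258\ldots$.

## III. RANDOM ACCESS WITH ONE AND TWO PRICES

### A. NUM with Additive Constraints

An *additive model* with $m$ constraints is a set

$$S=\Big\{\mathbf y\in[0,1]^N:\ \sum_if_{li}(y_i)\le b_l,\quad l=1,\dots,m\Big\},\tag{8}$$

where the $f_{li}$ are arbitrary real functions. It has *margin* $D\ge 1$ if

$$\Lambda\subseteq S\subseteq D\Lambda .$$

Let $D(N,m)$ be the infimum of the margins achievable with at most $m$ constraints.

Let $V_S(\mathbf c)$ be the supremum in (3) when $(x_i/c_i)_i\in\Lambda$ is replaced by $(Dx_i/c_i)_i\in S$. The dual of this problem has $m$ prices and separates across the stations. The margin is exactly the capacity cost of the replacement, in the following sense.

*Proposition 1:* If $S$ has margin $D$, then

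$$V(\mathbf c/D)\le V_S(\mathbf c)\le V(\mathbf c)\tag{9}$$

for all capacities, utilities, and rate bounds. Conversely, let $S$ be nonempty, closed, and closed under decreasing coordinates. If (9) holds for all utilities of the form (2), with $x_i^{\min}=0$ and $x_i^{\max}=c_i$, then $S$ has margin $D$.

*Proof:* The first claim follows from $\Lambda/D\subseteq S/D\subseteq\Lambda$.

For the converse, take $c_i=1$ and suppose that one of these two inclusions, written $A\subseteq B$, fails at $\mathbf y\in A$. Let $n$ be the number of positive entries of $\mathbf y$, and choose $\rho\in(0,1)$ with $\rho\mathbf y\notin B$. Every $\mathbf z\in B$ then has some $z_i<\rho y_i$. Use (2) with $K_i=(\sqrt\rho\,y_i)^\sigma$ if $y_i>0$, and $K_i=2^\sigma$ otherwise. As $\sigma\to\infty$, the optimum over $A$ is at least $n-o(1)$, and the optimum over $B$ is at most $n-1+o(1)$. This contradicts (9). ∎

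### B. First Constraint

We begin with a customary effective bandwidth rule: charge a station $1/n$ if $n$ copies of it fill the channel. For $0\le q\le 1$, let

$$Y(q)=\sup_{t>1}\frac{t^q-1}{t}.\tag{10}$$

For $0<q<1$, the supremum is attained at $t(q)=(1-q)^{-1/q}$, which increases with $q$, and $Y(q)=q(1-q)^{(1-q)/q}$. The map $Y$ is a continuous increasing bijection of $[0,1]$. Let $\phi=Y^{-1}$, so that $\phi(4/27)=1/3$ and $\phi(1/4)=1/2$.

*Lemma 2:* Every $\mathbf y\in\Lambda$ satisfies $\sum_i\phi(y_i)\le1$.

*Proof:* This is clear if at most one entry is positive. Otherwise, (10) gives $\phi(y_i)\ln t\le G_t(y_i)$, and we apply (6). ∎

*Lemma 3:* For $T>1$, the function $E_T(q)=\max\{0,\ G_T(Y(q))-Tq/e\}$ is convex and nondecreasing on $[0,1]$.

*Proof:* We have $G_T(Y(q))=\sup_{t>1}h_t(q)$, where

$$h_t(q)=\ln\Big(1-\frac Tt+\frac Tt\,t^q\Big).$$

If $t\le T$, then (7) gives $h_t(q)\le(T/t)q\ln t\le Tq/e$. If $t\ge T$, then $h_t$ is the logarithm of a nonnegative combination of exponentials in $q$, so it is convex. Thus $E_T$ is a supremum of convex functions. It is nonnegative and vanishes at $0$, so it is nondecreasing. ∎

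*Lemma 4:* If all $y_i\le1/4$ and $\sum_i\phi(y_i)\le1$, then $F(\mathbf y)\le D^\star$.

*Proof:* Put $q_i=\phi(y_i)\le1/2$. Since $G_\theta(4/27)<0.376<\theta/(3e)$, Lemma 3 shows that $E_\theta$ vanishes on $[0,1/3]$. Also, $G_\theta(1/4)>0.57>\theta/(2e)$, so $E_\theta(1/2)=G_\theta(1/4)-\theta/(2e)$. At most two of the $q_i$ exceed $1/3$.

*Case I:* At most one $q_i$ exceeds $1/3$. Taking $t=\theta$ in (4) gives

$$\ln F(\mathbf y)\le\frac\theta e+E_\theta(1/2)-\ln\theta=\ln D^\star .$$

*Case II:* Two of them, say $q_1$ and $q_2$, exceed $1/3$. Let $T=t(1/3)=27/8$. On $[1/3,1/2]$ we have $G_T(Y(q))=\sup_{t\ge T}h_t(q)$, so $G_T(Y(q))-Tq/e$ is convex there. Its endpoint values are

$$\ln\frac32-\frac9{8e}<-0.008,\qquad \ln\frac{59}{32}-\frac{27}{16e}<-0.008 .$$

For $i\ge3$, (7) gives $G_T(y_i)\le(T/\theta)G_\theta(y_i)\le Tq_i/e$. Therefore

$$\ln F(\mathbf y)\le \frac Te-\ln T-0.016<0.01<\ln D^\star. \qquad ∎$$

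### C. Second Constraint

The first constraint allows at most one demand above $1/4$, and the second will handle such a station. Write $\hat y=(1-\sqrt y)^2$ for the largest demand that can coexist with $y$. The relevant condition is

$$\sum_{i\ge2}G_T(y_i)\le G_T(\hat y_1).\tag{11}$$

*Lemma 5:* Let $\mathbf y\in\Lambda$, $y_1>0$, and $T>1$. Then (6) holds with some $t\le T$, or (11) holds.

*Proof:* If only $y_1$ is positive, (11) is clear. Otherwise, suppose that (6) holds with $t>T$, and define $z$ by $1+tz=\prod_{i\ge2}(1+ty_i)$. Then $F(y_1,z)\le1$, so $z\le\hat y_1$. The polynomial $\big(\prod_{i\ge2}(1+\tau y_i)-1\big)/\tau$ is nondecreasing in $\tau>0$. Hence $\prod_{i\ge2}(1+Ty_i)\le1+Tz$, which gives (11). ∎

*Lemma 6:* Suppose that $1/4<y_1\le1$ and that (11) holds. If $T=3.6$, then $F(\mathbf y)\le D^\star$. If $T=3.26$, then $F(\mathbf y)\le1.018$.

*Proof:* Write $y_1=(1-u)^2$, so that $\hat y_1=u^2$ and $0\le u<1/2$. If $u=0$, then $F(\mathbf y)=1$. Let $u_0=1/3$ when $T=3.6$, and $u_0=3/8$ when $T=3.26$.

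*Case I:* $u\ge u_0$. Taking $t=T$ in (4) gives

$$F(\mathbf y)\le\frac{(1+T(1-u)^2)(1+Tu^2)}T=1+\frac{(1-Tu(1-u))^2}{T}.$$

As $T<4$, this is largest at $u=u_0$. There it equals $1+1/90<D^\star$ for $T=3.6$, and it is below $1.0171$ for $T=3.26$.

*Case II:* $0<u<u_0$. Let $w=u(1-2u/3)$. For both choices of parameters, $Tw\le1$. Taking $t=1/w$ in (4), and using (7) and (11), we get

$$\ln F(\mathbf y)\le\ln\Big(1-u+\frac{u^2}3\Big)+\frac{\ln(1+Tu^2)}{Tw}.$$

For $z\ge0$ we have $\ln(1+z)\le z-3z^2/(6+4z)$. Indeed, the difference vanishes at $0$ and has derivative $4z^3/((1+z)(6+4z)^2)$. Also,

$$\Big(1-\frac{2u}3\Big)\Big(1+\frac{2Tu^2}3\Big)=1-\frac{2u}3(1-Tw)\le1 .$$

These two facts give $\ln(1+Tu^2)/(Tw)\le u/(1-2u/3)-Tu^3/2$. Hence

$$\ln F(\mathbf y)\le\frac{u^2}2-\Big(\frac T2-\kappa(u)\Big)u^3,$$

where

$$u^3\kappa(u)=\ln\Big(1-u+\frac{u^2}3\Big)+\frac u{1-2u/3}-\frac{u^2}2=\sum_{n\ge3}\Big[\Big(\frac23\Big)^{n-1}-\frac{2\cos(n\pi/6)}{n\,3^{n/2}}\Big]u^n .$$

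All the coefficients are positive, so $\kappa(u)\le\kappa(u_0)$. The closed form gives $\kappa(1/3)<0.584$ and $\kappa(3/8)<0.607$. Finally, $u^2/2-\beta u^3\le1/(54\beta^2)$ for $\beta>0$.

For $T=3.6$, we take $\beta=1.216$ and obtain $\ln F(\mathbf y)<0.01253<\ln D^\star$. For $T=3.26$, we take $\beta=1.023$ and obtain $\ln F(\mathbf y)<0.0177<\ln1.018$. ∎

### D. The Two Models

*Theorem 1:* Let $T=3.6$ and $B(y)=\max\{G_T(\hat y),\ \ln(TD^\star)-G_T(y)\}$. Define

$$\psi(y)=\begin{cases}G_T(y),&y\le1/4,\\ 4-B(y),&y>1/4.\end{cases}$$

For every $N$, the two constraints

$$\sum_i\phi(y_i)\le1,\qquad\sum_i\psi(y_i)\le4\tag{12}$$

define an additive model with margin $D^\star$.

*Proof:* Under the first constraint, at most one entry exceeds $1/4$. If $y_1$ is such an entry, the second constraint reads

$$\sum_{i\ge2}G_T(y_i)\le B(y_1).\tag{13}$$

Suppose that $\mathbf y$ satisfies (12). If no entry exceeds $1/4$, Lemma 4 applies. Otherwise, (13) gives either (11) or $\sum_iG_T(y_i)\le\ln(TD^\star)$. Then $F(\mathbf y)\le D^\star$ by Lemma 6 or by (4), respectively.

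Now let $\mathbf y\in\Lambda$. The first constraint holds by Lemma 2. If no entry exceeds $1/4$, then $\sum_i\psi(y_i)\le T\sum_iy_i<4$. It remains to prove (13) when $y_1>1/4$. By Lemma 5, we may assume that (6) holds with $t\le T$. The function $G_T(y)-(T/t)G_t(y)$ is nonincreasing in $y$, so

$$\sum_iG_T(y_i)\le G_T(y_1)+\frac Tt\big(\ln t-G_t(y_1)\big)\le G_T(1/4)+\frac Tt\big(\ln t-G_t(1/4)\big).$$

By (1), $\ln t-G_t(1/4)\le t/(2e)-\ln D^\star$. Hence

$$\sum_iG_T(y_i)\le\ln1.9+\frac{1.8}e-\ln D^\star<1.292<\ln(TD^\star),$$

which proves (13). ∎

*Theorem 2:* Let $T=3.26$, and define

$$\chi(y)=\begin{cases}G_T(y),&y\le1/4,\\ \min\{G_T(y),\ T/e-G_T(\hat y)\},&y>1/4.\end{cases}$$

For every $N$, the single constraint $\sum_i\chi(y_i)\le T/e$ has margin $1.018$.

*Proof:* We have $G_T(1/4)<0.597<T/(2e)$. Thus $\chi$ is continuous and strictly increasing, and $E_T(1/2)=0$. Also, $\chi\le G_T$.

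Let $\mathbf y\in\Lambda$. If no entry exceeds $1/4$, Lemma 3 gives $G_T(y_i)\le T\phi(y_i)/e$, and the constraint follows from Lemma 2. If $y_1>1/4$, we apply Lemma 5. Its first alternative gives $\sum_iG_T(y_i)\le(T/t)\ln t\le T/e$. Its second gives the constraint because $\chi(y_1)\le T/e-G_T(\hat y_1)$.

Conversely, let $\mathbf y$ satisfy the constraint. If $\chi(y_i)=G_T(y_i)$ for all $i$, then $\ln F(\mathbf y)\le T/e-\ln T<0.0176<\ln1.018$. Otherwise some entry, say $y_1>1/4$, has $\chi(y_1)=T/e-G_T(\hat y_1)$. Then $\sum_{i\ge2}\chi(y_i)\le G_T(\hat y_1)=\chi(\hat y_1)$, so all other entries are below $1/4$. Thus (11) holds, and Lemma 6 applies. ∎

### E. Consequences for the NUM Problem

Under either model, admission requires only one or two running sums. The transmission probabilities are then obtained from (5), and a lone station transmits in every slot. The guarantee (9) holds at every capacity, and it yields a bound on the utility loss.

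*Corollary 1:* Let all $x_i^{\min}=0$, and let $\sigma\ge1$. Suppose that each utility is either concave with $U_i(0)=0$, or of the form (2) with exponent at most $\sigma$. Then a model with margin $D$ satisfies $V_S(\mathbf c)\ge D^{-\sigma}V(\mathbf c)$.

*Proof:* Divide an optimal rate vector by $D$, and use $U_i(x/D)\ge D^{-\sigma}U_i(x)$. ∎

The additive problem is still non-convex, but its duality gap does not grow with $N$. We use the following result of Udell and Boyd [4, Sec. 1]. Consider a feasible problem of maximizing $\sum_iW_i(\mathbf z_i)$ under $m$ linear inequalities, where each $W_i$ is upper semicontinuous on a compact convex set. Its duality gap is at most $m$ times the largest distance between a $W_i$ and its concave envelope.

To apply it, let $W_i(\mathbf z)$ be the largest utility that station $i$ can obtain with its terms in the constraints bounded by $\mathbf z$. Let $\mathbf z$ range over the box between the smallest and largest values of those terms. Since $\phi$, $\psi$, and $\chi$ are nondecreasing and left-continuous, $W_i$ is upper semicontinuous. The gap is therefore at most $m\max_i\big(U_i(x_i^{\max})-U_i(x_i^{\min})\big)$, with $m=1$ or $2$.

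## IV. OPTIMALITY AND SUB-OPTIMALITY OF ADDITIVE MODELS

The hard instances mix a few large demands with many small ones. Define

$$\Phi_a(\alpha,d)=\inf_{t>0}\frac{(1+ta)^\alpha e^{td}}t .$$

If $\mathbf y$ consists of $\alpha$ entries $a$ and $n\ge2$ entries $d/n>0$, then

$$e^{-2/n}\,\Phi_a(\alpha,d)\le F(\mathbf y)\le\Phi_a(\alpha,d).\tag{14}$$

The upper bound follows from $1+z\le e^z$. For the lower bound, Lemma 1 shows that $z=td/n\le1/(n-1)$ at the minimizer in (4). Hence $n\ln(1+z)\ge nz-nz^2/2\ge td-2/n$.

By adjusting the $b_l$, we assume in the lower bounds that $f_{li}(0)=0$.

### A. Optimality of Two Constraints

*Lemma 7:* Fix integers $j\ge0$ and $k\ge1$, and numbers $a,d>0$, such that

$$\Phi_a(j+2k,0)\le1,\qquad\Phi_a(j,2d)\le1 .$$

If $m=o(N^{j+1})$, then $\liminf_{N\to\infty}D(N,m)\ge\Phi_a(j+k,d)$.

*Proof:* Fix $n\ge2$, and put $\delta=2d/(2n+j)$. A vector has *type* $[\alpha,\beta]$ if it has $\alpha$ *large* entries $\rho a$, has $\beta$ *small* entries $\rho\delta$, and is zero elsewhere. Here $\rho\le1$ is the largest scale for which type $[j+2k,j]$ lies in $\Lambda$. Evaluating (4) at any fixed $t$ shows that $\rho\to1$ as $n\to\infty$. By (14), type $[j,2n+j]$ also lies in $\Lambda$.

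Let $S\supseteq\Lambda$ be a model with $m$ constraints. We show that, for large $N$, it contains a vector of type $[j+k,n+j]$. Such a vector has $r=2j+k+n$ positive entries.

For constraint $l$, list $2r$ stations with the largest values of $f_{li}(\rho a)$. Separately, list $2r$ stations with the largest values of $f_{li}(\rho\delta)$. Let $H_l$ be the union of the two lists, and let $L_l$ denote the left side of the constraint.

Suppose that $\mathbf y$ has type $[j+k,n+j]$ and that its support meets $H_l$ in at most $j$ stations. Outside $H_l$, choose a set $P$ of $k$ large stations and a set $Q$ of $n$ small stations. Outside the support, choose disjoint sets $P'$ and $Q'$, with $k$ stations from the first list and $n$ from the second, respectively. We form two vectors from $\mathbf y$:

- $\mathbf y'$ is obtained by setting the entries in $Q$ to zero and making those in $P'$ large.
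- $\mathbf y''$ is obtained by setting the entries in $P$ to zero and making those in $Q'$ small.

Their types are $[j+2k,j]$ and $[j,2n+j]$, so both lie in $\Lambda$. By the choice of the lists, $P'$ costs at least as much as $P$, and $Q'$ at least as much as $Q$. Hence

$$2L_l(\mathbf y)\le L_l(\mathbf y')+L_l(\mathbf y'')\le2b_l ,$$

and $\mathbf y$ satisfies constraint $l$.

Now choose the support of $\mathbf y$ uniformly at random. It meets some $H_l$ in more than $j$ stations with probability at most

$$m\binom r{j+1}\Big(\frac{4r}N\Big)^{j+1},$$

which tends to zero. Thus $S$ contains a vector of this type for large $N$. Its small entries sum to at least $\rho d$, so (14) gives $F(\mathbf y)\ge\rho e^{-2/n}\Phi_a(j+k,d)$. Letting $n\to\infty$ completes the proof. ∎

*Theorem 3:* If $2\le m=o(N)$, then $\lim_{N\to\infty}D(N,m)=D^\star$.

*Proof:* Theorem 1 gives the upper bound. For the lower bound, apply Lemma 7 with $j=0$, $k=1$, $a=1/4$, and $d=1/(2e)$. We have $\Phi_a(2,0)=\Phi_a(0,1/e)=1$, and $\Phi_a(1,d)=D^\star$ by (1). ∎

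This explains the constant. Two stations with demand $1/4$ fill the channel, and so does a crowd of small stations with total demand $1/e$. A model with few constraints that accepts both must also accept a mixture with half of each. That mixture overloads the channel by the factor $D^\star$.

### B. Sub-optimality of One Constraint

*Theorem 4:* For all sufficiently large $N$, we have $1.0149\le D(N,1)\le1.018$.

*Proof:* Theorem 2 gives the upper bound. Suppose that $\sum_if_i(y_i)\le b$ has margin $1.0149$, and let $\bar f=N^{-1}\sum_if_i$. Averaging over permutations of the stations shows that $\sum_i\bar f(y_i)\le b$ when $F(\mathbf y)\le1$, and that $\sum_i\bar f(y_i)>b$ when $F(\mathbf y)>1.0149$.

Let $u=0.3272$, $a=(1-u)^2$, and $d=1/(4e)$. Take $N\ge4n$, with $n$ large. The pair $(a,u^2)$ lies in $\Lambda$, and so does the vector with $4n$ entries $d/n$. Four entries $u^2$ have $F=256u^2/27>1.015$. Therefore

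$$\bar f(a)+\bar f(u^2)\le b,\qquad n\bar f(d/n)\le b/4<\bar f(u^2).$$

It follows that $\bar f(a)+n\bar f(d/n)<b$. So the vector with one entry $a$ and $n$ entries $d/n$ has $F\le1.0149$. On the other hand, with $w=(d+\sqrt{d^2+4ad})/2$,

$$\Phi_a(1,d)=(a+w)e^{d/w}=1.01498\ldots.$$

For large $n$, this contradicts (14). ∎

### C. Polynomially Many Constraints: Upper and Lower Bounds

Let $\Delta_j$ be the infimum of the numbers $D$ for which some constant $C$ gives $D(N,CN^j)\le D$ for all $N$. Theorems 1 and 3 show that $\Delta_0=D^\star$.

To do better, we use constraints that identify the $j$ largest demands. These demands nearly determine the minimizer in (4). For $j\ge2$, put

$$\eta=j^{-4},\qquad\zeta=\frac j{8(j-1)^2},\qquad\varepsilon_j=e^{\zeta/2}-1-\frac\zeta2 .$$

*Lemma 8:* Let $0\le k\le j$ and $a_1,\dots,a_k\in(0,1]$. Set $\gamma=\min_ia_i$ if $k=j$, and $\gamma=\eta$ otherwise. There is a $\tau>0$ such that

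$$\sum_iG_\tau(y_i)\le\ln\tau+\varepsilon_j$$

for every $\mathbf y\in\Lambda$, in any dimension, with $y_i=a_i$ for $i\le k$ and $y_i\le\gamma$ for $i>k$.

*Proof:* We may assume that such vectors exist. If some $a_i=1$, all other entries vanish and any large $\tau$ works. Otherwise, by Lemma 1, we can append entries of size at most $\gamma$ until $F(\mathbf y)=1$. It suffices to treat these vectors, each of which has at least two positive entries.

Let $v(\mathbf y)$ be the logarithm of the minimizer in (4), and let $\mathbf p$ be as in (5). Then $\sum_ip_i=1$ and $v(\mathbf y)=-\sum_i\ln(1-p_i)$. Define

$$\pi_i(v)=\frac{a_ie^v}{1+a_ie^v},\qquad Z(v)=v-1+\sum_{i\le k}\big[\ln(1-\pi_i(v))+\pi_i(v)\big].$$

Since $Z'=1-\sum_{i\le k}\pi_i^2$, the function $Z$ is concave. At $v=v(\mathbf y)$, we have $Z'>0$ and

$$0\le Z=\sum_{i>k}\big[-\ln(1-p_i)-p_i\big]\le\sum_{i>k}\frac{p_i^2}{2(1-p_i)} .$$

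We claim that $Z\le\zeta Z'$ at this point. Let $R=\sum_{i>k}p_i$.

*Case I:* $k=j$. Order the first $j$ stations so that $p_1\ge\dots\ge p_j$. Then $p_i\le p_j\le1/j$ for $i>j$. Since $(j-1)p_j+R\le1-p_1$, we have $p_jR\le(1-p_1)^2/(4(j-1))$. Hence $Z\le\zeta(1-p_1)^2$, while $Z'\ge1-p_1$.

*Case II:* $k<j$. We have $y_i=s_i(\mathbf p)\ge p_i(1-\sum_{l\ne i}p_l)=p_i^2$, so $p_i\le j^{-2}$ for $i>k$. Hence $Z\le R/(2(j^2-1))\le\zeta R$, while $Z'\ge R$.

This proves the claim. If two of our vectors have minimizers $v'<v$, concavity gives

$$0\le Z(v')\le Z(v)-Z'(v)(v-v'),$$

so $v-v'\le\zeta$. We can therefore choose one $\tau$ for which $\xi=\ln\tau-v(\mathbf y)$ always satisfies $|\xi|\le\zeta/2$. Then

$$\sum_iG_\tau(y_i)=v(\mathbf y)+\sum_i\ln\big(1+p_i(e^\xi-1)\big)\le\ln\tau+e^\xi-1-\xi\le\ln\tau+\varepsilon_j. \qquad ∎$$

*Theorem 5:* As $j\to\infty$,

$$\Delta_j=1+\frac{1+o(1)}{512\,j^2}.$$

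*Proof:* We first prove the upper bound. Let $y^\downarrow$ denote $y$ rounded down to a power of $1-\eta$, with $0^\downarrow=0$. Let $\Gamma$ be the finite set of such powers in $[\eta,1]$. For each $0\le k\le j$, each tuple $I=(i_1,\dots,i_k)$ of distinct stations, and each $\mathbf a\in\Gamma^k$, take $\gamma$ and $\tau$ from Lemma 8 and impose

$$\sum_{h\le k}\big[G_\tau(a_h)-M\,\mathbf 1\{y_{i_h}<a_h\}\big]+\sum_{i\notin I}G_\tau\big(\min\{y_i^\downarrow,\gamma\}\big)\le\ln\tau+\varepsilon_j.\tag{15}$$

Here $M$ is so large that (15) holds whenever some indicator equals one. There are at most $(j+1)|\Gamma|^jN^j$ constraints, and all are additive.

If $\mathbf y\in\Lambda$ and all the indicators vanish, the arguments of $G_\tau$ in (15) form a vector dominated by $\mathbf y$. This vector lies in $\Lambda$, so (15) holds by Lemma 8.

Conversely, let $\mathbf y$ satisfy all the constraints. Let $I$ index the $j$ largest entries of $\mathbf y^\downarrow$ that are at least $\eta$, or all such entries if there are fewer than $j$. Let $\mathbf a$ list their values. Then (15) gives $F(\mathbf y^\downarrow)\le e^{\varepsilon_j}$. Hence

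$$\Delta_j\le\frac{e^{\varepsilon_j}}{1-\eta}=1+\frac{1+o(1)}{512j^2}.$$

We now prove the lower bound. As $\Delta_j$ is nonincreasing, we may assume that $j=2k$ is even. Let

$$a=Y\Big(\frac1{2j}\Big),\qquad 2d=\max_{t>0}\frac{\ln t-jG_t(a)}t .$$

The value at $t=t(1/(2j))$ shows that $d>0$. The convex functions

$$g_1(v)=2j\ln(1+ae^v)-v,\qquad g_2(v)=j\ln(1+ae^v)+2de^v-v$$

both have minimum zero. Thus the hypotheses of Lemma 7 hold, and

$$\ln\Delta_j\ge\ln\Phi_a(j+k,d)=\min_v\frac{g_1(v)+g_2(v)}2 .$$

The minimizer of $g_1$ is $v_1=\ln t(1/(2j))=1+1/(4j)+O(j^{-2})$. At the minimizer $v_2$ of $g_2$, put $p=ae^{v_2}/(1+ae^{v_2})$. The equations $g_2'(v_2)=g_2(v_2)=0$ give

$$jp+2de^{v_2}=1,\qquad v_2=1+j\big[-\ln(1-p)-p\big].$$

Hence $p\le1/j$ and $v_2=1+O(1/j)$. Since $a=(1+O(1/j))/(2ej)$, it follows that $p=(1+O(1/j))/(2j)$. Substituting back gives $v_2=1+1/(8j)+O(j^{-2})$.

We have $g_1''(v_1)=1-1/(2j)$ and $g_2''(v_2)=1-jp^2$, and $|g_i'''|\le g_i''$ everywhere. So both second derivatives are $1+O(1/j)$ between $v_2$ and $v_1$, where the minimum of $g_1+g_2$ lies. Taylor's theorem now gives

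$$\min_v\frac{g_1(v)+g_2(v)}2=\big(1+O(1/j)\big)\frac{(v_1-v_2)^2}8=\frac{1+O(1/j)}{512j^2}. \qquad ∎$$

In particular, $\Delta_j>1$ for every $j$. As $\varepsilon\to0$, the least exponent of $N$ that suffices for margin $1+\varepsilon$ is $(1+o(1))/\sqrt{512\,\varepsilon}$.

## V. PERFORMANCE COMPARISON

We first illustrate the loss that one price per station can incur. Take identical stations with the utility $U(x)=x^2/(20+x^2)$ and the bounds $x^{\min}=10^{-4}$ and $x^{\max}=c$ used in [2], and let $c=eN$. Started from equal prices, the algorithm of [2] keeps them equal, so it can only output $p_i=1/N$. The rates tend to $1$, and the aggregate utility is $(1/21+o(1))N$. If instead one fifth of the stations use $p_i=4/N$ and the others use $p_i=1/(4N)$, the utility is at least $(4/45-o(1))N$. The loss is thus linear in $N$.

For these utilities, the duality gaps of our two additive problems are at most $1$ and $2$. Moreover, consider any mixture of this utility with the concave utility $1-(1+x)^{-1}$ of [2], with $x^{\min}=0$. By Corollary 1, the optimum under (12) is at least $97.5\%$ of the true optimum, for all $N$ and all capacities.

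Next, we compare descriptions of the rate region. For an inner bound $S'\subseteq\Lambda$, the margin is the least $D$ with $\Lambda/D\subseteq S'$.

| Description | Margin for large $N$ |
|---|---|
| $\sum_i\sqrt{y_i}\le1$ [8], [9] | at least $N/e$ |
| Any convex inner bound, including those of [7], [9] | at least $e-o(1)$ |
| Ellipsoidal inner bound with a fixed center parameter [8], [9] | above $1.17$ |
| Best single additive constraint | between $1.0149$ and $1.018$ |
| Best $m$ additive constraints, $2\le m=o(N)$ | tends to $D^\star=1.01266\ldots$ |

The first row follows by considering equal demands. For the second, a convex set containing $\Lambda/D$ contains the vector with all entries $1/(DN)$, for which $F=(1-1/N)^{1-N}/D$. For the third, we expand the semi-axes in [8, eq. (27)] as $N\to\infty$. On vectors of fixed support, the bound tends to $e\sum_iy_i-(e-1)\sum_iy_i^2\le1$. This rejects the pair $(0.213,0.213)$, although $F=0.852$ there.

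## VI. CONCLUSIONS

We determined the capacity cost of replacing the single-cell slotted Aloha region by a few additive constraints on the rates. Two constraints achieve the margin $D^\star$, and no sublinear number achieves a smaller one as the network grows. Margins near one require a polynomial number of constraints, whose degree we found asymptotically. The exact limit for one constraint remains open within $[1.0149,1.018]$, as do the corresponding constants for carrier sensing.

## REFERENCES

[1] J.-W. Lee, M. Chiang, and A. R. Calderbank, "Utility-optimal random-access control," *IEEE Trans. Wireless Commun.*, vol. 6, no. 7, pp. 2741–2751, 2007.

[2] M. H. Cheung, A.-H. Mohsenian-Rad, V. W. S. Wong, and R. Schober, "Random access for elastic and inelastic traffic in WLANs," *IEEE Trans. Wireless Commun.*, vol. 9, no. 6, 2010.

[3] M. H. Cheung, H. Mohsenian-Rad, V. W. S. Wong, and R. Schober, "Utility-optimal random access for wireless multimedia networks," *IEEE Wireless Commun. Lett.*, vol. 1, 2012.

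[4] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, 2016; arXiv:1410.4158.

[5] F. P. Kelly, "Effective bandwidths at multi-class queues," *Queueing Systems*, vol. 9, 1991.

[6] J. S. Evans and D. Everitt, "Effective bandwidth-based admission control for multiservice CDMA cellular networks," *IEEE Trans. Veh. Technol.*, vol. 48, no. 1, 1999.

[7] V. G. Subramanian and D. J. Leith, "Convexity conditions for 802.11 WLANs," arXiv:1206.3120, 2012.

[8] N. Xie and S. Weber, "Geometric approximations of some Aloha-like stability regions," in *Proc. IEEE ISIT*, 2010; arXiv:1006.5686.

[9] N. Xie, J. M. Walsh, and S. Weber, "Properties of an Aloha-like stability region," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1408.3469.

[10] A. Taylor and W. Zwicker, "A characterization of weighted voting," *Proc. Amer. Math. Soc.*, vol. 115, no. 4, pp. 1089–1094, 1992.

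[11] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, vol. 31, no. 2, pp. 192–204, 1985.
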